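# Weight-adaptive target-following interior-point algorithms for the monotone weighted linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The parabolic target-space algorithm of E.-Nagy, Illés, Nesterov and Rigó solves a monotone weighted linear complementarity problem of order $n$, from any strictly feasible point, in $O(\sqrt n\ln(\mu_0/\varepsilon))$ iterations, where $\mu_0$ is the initial merit value. Under the same assumptions we prove bounds that adapt to the individual weights and starting products. Our first algorithm is deterministic, and its bound is never of larger order. If $n_0$ weights vanish, the coefficient of $\ln(1/\varepsilon)$ drops from $\sqrt n$ to $\sqrt{n_0}$. Up to a doubly logarithmic term, the bound is optimal among methods with bounded relative steps. Our second algorithm is randomized and also shrinks the linear systems. In exact real arithmetic, with matrix multiplication in $O(n^\omega)$ operations for a fixed $\omega>2$, the coefficient of $\ln(1/\varepsilon)$ in its expected cost is $O(n_0^\omega/\ln(n_0+2))$, independently of $n$. For arbitrary weights its expected cost is $O(n^\omega(1+\ln(\mu_0/\varepsilon)/\ln 2n))$.

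**Keywords** Interior-point algorithm · Monotone weighted linear complementarity problem · Target following · Dimension reduction · Polynomial complexity

**Mathematics Subject Classification** 90C51 · 90C33

## 1 Introduction

The subject of this paper is the *weighted linear complementarity problem*

$$v=Mu+q,\qquad u,v\ge 0,\qquad uv=p, \tag{WLCP}$$

with data $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $p\in\mathbb R^n_+$. We always assume that the problem is *monotone*, that is, $y^TMy\ge0$ for all $y$, and that a strictly feasible point $(u^0,v^0)$ is given.

Such systems arose in the work of Ye [21] and Anstreicher [2] on market equilibria and weighted centers. Potra gave polynomial interior-point algorithms (IPAs) for the monotone [19] and the sufficient [20] case, and Asadi et al. [3] analysed a full-Newton step method.

E.-Nagy, Illés, Nesterov and Rigó [9] carried Nesterov's parabolic target space (PTS) [16] over to (WLCP). Their main result [9, Theorem 5.3] is the iteration bound

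$$O\big(\sqrt n\,\ln(\mu_0/\varepsilon)\big), \tag{1}$$

where $\mu_0$ is the initial value of their merit function. Each iteration solves a bounded number of linear systems of order $n$. In all these bounds, $\ln(1/\varepsilon)$ is multiplied by at least $\sqrt n$, however few weights vanish.

Related work has gone in other directions. Nesterov [17] proved fast local convergence of PTS methods for nondegenerate linear programs. Ma, Végh and Vladu [14] improved the dependence on the handicap for sufficient problems. Cohen, Lee and Song [7] lowered the arithmetic cost of linear programming. Recently, Jiang, Kyng and Zöcklein [12] solved linear programs with $O(\ln(n/\varepsilon))$ matrix inversions, each followed by nearly quadratic randomized work.

We show that a coordinate has to be paid for only down to the scale of its own weight and starting product. Let $\xi_1\le\dots\le\xi_n$ be the sorted entries of $u^0v^0$, and $\pi_1\le\dots\le\pi_n$ those of $p$. Put $d=\|\sqrt{u^0v^0}-\sqrt p\|$ and

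$$L_i=\ln\Big(1+\frac{d^2}{i\xi_i}\Big)+\ln\Big(1+\frac{d^2}{i\pi_i+\varepsilon}\Big),\qquad \Lambda=\sum_{i=1}^n\frac{L_i}{\sqrt i},\qquad E=\ln\frac{2d}{\sqrt\varepsilon}. \tag{2}$$

Our results are the following.

* Algorithm 1 needs $O(\Lambda+\ln(2+E))$ Newton steps (Theorem 5.1). For all starting products and weights, and $\varepsilon\le d^2/64$, methods with bounded relative steps need $\Omega(\Lambda)$ steps on some instance (Theorem 5.4).
* Algorithm 2 is randomized, and its output is always correct. Its expected number of operations (Theorem 5.2) is

$$O\Big(n^\omega\ln\Big(2+\frac{E}{\ln 4n}\Big)+\sum_{i=1}^n\frac{i^{\omega-1}L_i}{\ln 2i}\Big). \tag{3}$$

Here $\omega\in(2,3]$ is fixed so that matrices of order $m$ can be multiplied, and hence inverted [5], in $O(m^\omega)$ operations. We count exact real operations, including comparisons, square roots and uniform random draws. The constants in operation counts depend only on the multiplication algorithm and $\omega$.

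With $n_0$ zero weights, the coefficients of $\ln(1/\varepsilon)$ compare as follows (Corollary 5.3). The remaining terms of our bounds grow at most like $\ln\ln(1/\varepsilon)$.

| | Bound of [9] | This paper |
|---|---|---|
| Newton steps | $\sqrt n$ | $\sqrt{n_0}$ (Algorithm 1) |
| Operations | $n^{\omega+1/2}$ | $n_0^\omega/\ln(n_0+2)$ (Algorithm 2, expected) |

No nondegeneracy is assumed, and no condition number of $(M,q)$ appears. For $p=0$ and a central start, the bound for Algorithm 1 has the order (1). Even then, (3) saves a factor $\sqrt n\ln n$ per digit over [9], and a factor $\ln n$ over the rate of one inversion per digit in [12].

Several ingredients are known. Target following is due to Mizuno [15] and Jansen et al. [11], and truncated weights occur in [11] and in the scaling method of Atkinson and Vaidya [4]. We use Darvay's direction [8] and count steps by path length, as in Nesterov and Todd [18]. Our elimination step is a partial linearization in the spirit of Josephy [13]. The idea of making a long step by one inversion and randomized coordinate mirror descent appears in [12], for equal weights. Our corrector handles arbitrarily unbalanced weights. It combines the entry sampling of Carmon et al. [6] with the hyperbolic mirror map of Ghai et al. [10]. For linear programming with classical matrix arithmetic, Anstreicher [1] saved a factor $\ln n$ by other means.

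Products, quotients, inequalities and scalar functions of vectors are componentwise, and $\|\cdot\|$ is the Euclidean norm. We write $e$ for the all-one vector, $e_i$ for the unit vectors, $b_{\min}$ for the least entry of $b$, and $w\vee\tau$ for the vector with entries $\max\{w_i,\tau\}$. A *system* is a monotone relation $v=Mu+q$, and $\mathcal F^+$ is its set of positive solutions. For the current point we put $a=\sqrt{uv}$. Finally, $a^0=\sqrt{u^0v^0}$ and $w^*=\sqrt p$.

## 2 From the parabolic target space to truncated targets

### 2.1 Accuracy and the profile of the weights

We call $(u,v)\in\mathcal F^+$ an *$\varepsilon$-solution* if $\|a-w^*\|^2\le\varepsilon$. This implies $\|uv-p\|\le\varepsilon+2\sqrt{\varepsilon\|p\|_\infty}$. We assume $0<\varepsilon<d^2$, since otherwise the starting point qualifies.

This notion agrees with the one behind (1). A PTS target is a pair $t=(w_0,w)$ with $\rho(t)=w_0-\|w\|^2>0$, and the points attached to it satisfy $uv\ge w^2$ and $u^Tv\le w_0$. Put

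$$\ell^*(t)=\rho(t)+\|w-w^*\|^2,\qquad \mu^*(t)=\ell^*(t)^2/\rho(t).$$

Bound (1) counts the iterations until $\mu^*(t)\le\varepsilon$. Every attached point satisfies

$$\|a-w^*\|^2\le w_0-2w^Tw^*+\|w^*\|^2=\ell^*(t)\le\mu^*(t). \tag{4}$$

Conversely, an $\varepsilon/4$-solution is attached to $t=(\|a\|^2+\varepsilon/4,\,a)$, and $\mu^*(t)\le\varepsilon$. The initial target $t^0$ of [9, (9)] has $\rho(t^0)=(n+1)\xi_1$, and we put $\mu_0=\mu^*(t^0)$.

**Lemma 2.1** *The sequence $L_i$ is nonincreasing, $d^2\le\mu_0$, and $L_i\le\ln(8n/i)+\ln(\mu_0/\varepsilon)$.*

*Proof* Monotonicity is clear. Let $\ell=\ell^*(t^0)$ and $\rho=\rho(t^0)\le\ell$. By (4), $\varepsilon<d^2\le\ell\le\mu_0$. Hence the two arguments of the logarithms in $L_i$ are at most $2(n+1)\ell/(i\rho)$ and $2\ell/\varepsilon$. Their product is at most $8n\mu_0/(i\varepsilon)$. □

### 2.2 Newton step and elimination of large products

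Fix a strictly feasible point of a system of order $m$. Let $D=\operatorname{diag}\sqrt{u/v}$ and let $C=2(I+DMD)^{-1}-I$ be the Cayley transform of $DMD$. For $h\in\mathbb R^m$ define

$$P(h)=(Dx,\,D^{-1}s),\qquad x=a+h+Ch,\qquad s=a+h-Ch. \tag{5}$$

Since $I-C=DMD(I+C)$, the pair $P(h)$ satisfies the linear equations of the system. Monotonicity gives $\|h\|^2-\|Ch\|^2=(x-a)^T(s-a)\ge0$, so $\|C\|\le1$. The *Newton step toward $b>0$* replaces the current point by $P(b-a)$. It requires the solution of one linear system.

**Lemma 2.2** *If $\|a-b\|\le b_{\min}/2$, the Newton step gives $(u^+,v^+)\in\mathcal F^+$ with*

$$a^+\le b,\qquad e^T\big(b^2-(a^+)^2\big)\le\|a-b\|^2,\qquad \|a^+-b\|\le\frac{\|a-b\|^2}{b_{\min}},\qquad \Big\|\ln\frac{v^+}{v}\Big\|\le2 .$$

*Proof* Let $h=b-a$ and $z=Ch$, so that $\|z\|\le\|h\|\le b_{\min}/2$. Then $x=b+z>0$, $s=b-z>0$ and $(a^+)^2=b^2-z^2$. The first three claims follow, because $b-a^+\le z^2/b$. For the last, use $v^+/v=(e-z/b)/(e-h/b)$ and $|\ln(1-t)|\le2|t|$ for $|t|\le1/2$. □

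For any two nonnegative pairs, $u'v+uv'\ge2aa'$, and therefore

$$(u'-u)^T(v'-v)\le\|a'-a\|^2. \tag{6}$$

Now split the indices into sets $J$ and $H$, and put $\Theta=\operatorname{diag}(v_H/u_H)$. To *eliminate $H$* means to form the *reduced system*

$$v_J'-v_J=\widetilde M(u_J'-u_J),\qquad \widetilde M=M_{JJ}-M_{JH}(M_{HH}+\Theta)^{-1}M_{HJ},$$

with current point $(u_J,v_J)$. A solution $(u'_J,v'_J)$ of it is *lifted* by setting

$$u_H'=u_H-(M_{HH}+\Theta)^{-1}M_{HJ}(u_J'-u_J),\qquad v_H'=v_H-\Theta(u_H'-u_H).$$

Substitution shows that $v'=Mu'+q$. Elimination and lifting cost $O(m^\omega)$ operations.

**Lemma 2.3** *The reduced system is monotone. Suppose that $(u_J',v_J')$ is strictly feasible for it and $\|a_J'-a_J\|<\min_{i\in H}a_i$. Then the lifted point is strictly feasible, and*

$$a_H'\le a_H,\qquad \sum_{i\in H}\big(a_i^2-(a_i')^2\big)\le\|a_J'-a_J\|^2 .$$

*Proof* Write $\Delta u=u'-u$. For every lifted solution,

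$$\Delta u_J^T\widetilde M\Delta u_J=\Delta u^TM\Delta u+\Delta u_H^T\Theta\Delta u_H\ge\Delta u_H^T\Theta\Delta u_H\ge0.$$

This proves monotonicity. For $i\in H$ put $t_i=\Delta u_i/u_i$, so that $u_i'=u_i(1+t_i)$ and $v_i'=v_i(1-t_i)$. By the last display and (6), $\sum_{i\in H}a_i^2t_i^2\le\|a_J'-a_J\|^2$. Hence $|t_i|<1$ and $(a_i')^2=a_i^2(1-t_i^2)$. □

Thus the eliminated products suffer only a second-order error, however far the variables of the reduced system travel.

### 2.3 Building the target path

Let $\nu$ be the number of indices $i$ with $i\min\{\xi_i,\pi_i\}\le d^2$. These are the indices $1,\dots,\nu$. Define

$$\sigma=\frac d{\sqrt{\nu+1}},\qquad \sigma_*=\frac{\sigma\sqrt\varepsilon}{2d}.$$

The polygonal path $\Gamma$ consists of three parts:

1. the targets $a^0\vee\tau$, as $\tau$ increases from $0$ to $\sigma$;
2. the segment from $a^0\vee\sigma$ to $w^*\vee\sigma$;
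3. the targets $w^*\vee\tau$, as $\tau$ decreases from $\sigma$ to $\sigma_*$.

**Lemma 2.4** *We have $\|w^*\vee\sigma_*-w^*\|\le\sqrt\varepsilon/2$. The Euclidean length of $\Gamma$ is at most $3d$, and*

$$\int_\Gamma\frac{\|\mathrm db\|}{b_{\min}}\le1+5\Lambda .$$

*Proof* If $i>\nu$, then $\min\{\xi_i,\pi_i\}\ge\min\{\xi_{\nu+1},\pi_{\nu+1}\}>\sigma^2$. So at most $\nu$ entries are truncated in parts 1 and 3, and each of these parts has length at most $\sqrt\nu\,\sigma\le d$. Likewise, the end point is within $\sqrt\nu\,\sigma_*\le\sqrt\varepsilon/2$ of $w^*$. Part 2 has length at most $d$, since truncation is nonexpansive.

When $N$ entries are truncated, the integrand in parts 1 and 3 is $\sqrt N\,|\mathrm d\tau|/\tau$, and $\sqrt N\le\sum_{i\le N}i^{-1/2}$. These parts therefore contribute at most

$$\sum_{i:\,\xi_i<\sigma^2}\frac1{2\sqrt i}\ln\frac{\sigma^2}{\xi_i}+\sum_{i:\,\pi_i<\sigma^2}\frac1{2\sqrt i}\ln\frac{\sigma^2}{\max\{\pi_i,\sigma_*^2\}} .$$

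In both sums $i\le\nu$, so $\sigma^2\le d^2/i$. The last quotient is at most

$$\min\Big\{\frac{d^2}{i\pi_i},\frac{4d^2}{\varepsilon}\Big\}\le\frac{5d^2}{i\pi_i+\varepsilon}.$$

As $\ln5t\le5\ln(1+t)$, the two sums total at most $5\Lambda/2$.

Part 2 contributes at most $d/\sigma\le1+\sqrt\nu$. Since $L_i\ge\ln(3/2)$ for $i\le\nu$, we have $\sqrt\nu\le5\Lambda/2$. □

## 3 Weight-adaptive interior-point algorithms

### 3.1 A deterministic IPA for monotone WLCPs

> **Algorithm 1**
>
> Set $(u,v):=(u^0,v^0)$ and $b:=a^0$. While $\|a-w^*\|^2>\varepsilon$:
>
> 1. Advance $b$ along $\Gamma$ by Euclidean arc length $b_{\min}/6$, stopping at the end point.
> 2. Make one Newton step toward $b$.

### 3.2 A recursive long-step IPA

The second algorithm moves between the neighbourhoods

$$\mathcal N(w,\tau)=\{(u,v)\in\mathcal F^+:\ \|a-w\vee\tau\|\le\tau/4\}.$$

It uses a corrector, Algorithm 3 in Section 4.1, whose arguments are a target, a lower bound on $a$ and on the target, and a contraction factor. For a system of order $m$ put $G_m=\lceil2m^{(\omega-2)/9}\rceil$. A *long step from $(w,\tau)$ to $(w',\tau')$* calls the corrector with the arguments $w'\vee\tau'$, $\min\{\tau,\tau'\}/2$ and $1/G_m$ until the point lies in $\mathcal N(w',\tau')$.

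In each procedure below, $m$ is the order of the current system. The set $J$ indexes the $\lfloor m/2\rfloor$ smallest entries of $w$, $H$ is its complement, and $\beta=\min_{i\in H}w_i$. A call on a system of order zero does nothing.

> **Algorithm 2**
>
> Starting at $(u^0,v^0)$, run Raise$(\sigma)$. Make a long step from $(a^0,\sigma)$ to $(w^*,\sigma)$. Run Lower$(w^*,\sigma,\sigma_*)$.
>
> **Raise$(\hat\tau)$**
>
> 1. Set $w:=a$ and $\tau:=\min\{\hat\tau,\beta/(4m)\}$.
> 2. Eliminate $H$, run Raise$(\tau)$ on the reduced system, and lift. Make a Newton step toward $w\vee\tau$.
> 3. While $\tau<\hat\tau$: set $\tau':=\min\{G_m\tau,\hat\tau\}$, make a long step from $(w,\tau)$ to $(w,\tau')$, and set $\tau:=\tau'$.
>
> **Lower$(w,\tau,\hat\tau)$**
>
> While $\tau>\hat\tau$, make the applicable step and then set $\tau:=\tau'$.
>
> * If $\tau>\beta/(4m)^2$, set $\tau':=\max\{\tau/G_m,\hat\tau\}$ and make a long step from $(w,\tau)$ to $(w,\tau')$.
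> * Otherwise make a *reduction step*. Set $\tau':=\max\{4m\tau^2/\beta,\hat\tau\}$ and make a Newton step toward $w\vee\tau$. Eliminate $H$, run Lower$(w_J,\tau,\tau')$ on the reduced system, and lift. Make a Newton step toward $w\vee\tau'$.

## 4 Analysis of Algorithm 2

### 4.1 Analysis of the corrector step

The corrector receives a target $b\ne a$, a number $\tau>0$ with $a,b\ge\tau e$, and $\theta\in(0,1)$. It has to find a strictly feasible point with

$$a^+\ge b/2,\qquad \|a^+-b\|\le\theta\|a-b\|. \tag{7}$$

After dividing $u,v,q,b$ by $\tau$, we may assume $a,b\ge e$. Put

$$R=\|a-b\|^2,\quad S=m+R,\quad \alpha=\frac{\theta^2}6,\quad T=\frac{2\lceil\log_22S\rceil}\alpha,\quad K=\lceil10^6S^2T^2\rceil,\quad \eta=\frac TK .$$

The vector $a$ and the matrix $C$ stay fixed. For $y\in\mathbb R^m$ define

$$z=b\sinh y,\quad h=b\cosh y-a,\quad r=z-Ch,\quad \Phi(y)=\sum_ia_ib_i(\cosh y_i-1).$$

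If $r=0$, then $P(h)$ meets the target exactly.

Write $r=A\chi$ with $A=[I,\,-C]$ and $\chi=(z,h)\neq0$. The columns of $A$ have norm at most one. Draw a column $j$ with probability $|\chi_j|/\|\chi\|_1$, then a row $i$ with probability $A_{ij}^2$, and put

$$\hat r=\|\chi\|_1\operatorname{sign}(\chi_j)\,e_i/A_{ij} .$$

With the remaining probability no row is drawn, and $\hat r=0$. Summing over $j$ gives

$$\mathbb E\,\hat r=r,\qquad \mathbb E\,\hat r_i^2\le\|\chi\|_1^2\quad(i=1,\dots,m). \tag{8}$$

> **Algorithm 3 (corrector)**
>
> Compute $C$, and repeat the following trial until it succeeds.
>
> 1. Set $y^0:=0$. For $k=0,\dots,K-1$: abandon the trial if $\Phi(y^k)>R$; otherwise draw $\hat r^k$ at $y^k$ and set $y^{k+1}:=y^k+\operatorname{arsinh}(-\eta\hat r^k/a)$.
> 2. Let $\bar h$ be the mean of $h^0,\dots,h^{K-1}$. Return $P(\bar h/(1+\alpha))$ if it is positive and satisfies (7).

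**Theorem 4.1** *Algorithm 3 returns a strictly feasible point satisfying (7). It uses one inversion of order $m$ and $O(S^2\theta^{-4}\ln^32S)$ further operations in expectation.*

*Proof* We show that a trial succeeds with probability at least $1/2$, and then bound its cost.

*Step 1: deterministic estimates.* With $x,s$ as in (5), let

$$Q(h)=x^Ts-\|b\|^2=\|a+h\|^2-\|Ch\|^2-\|b\|^2 .$$

This function is convex because $\|C\|\le1$. The vectors belonging to $y$ satisfy $z^2=(a+h)^2-b^2$. Hence

$$2z^Tr\ge\|z\|^2-\|Ch\|^2=Q(h)\ge\|a+h\|^2-\|h\|^2-\|b\|^2=2\Phi(y)-R. \tag{9}$$

Also $\sum_ib_i/a_i\le m+\sqrt{mR}\le2S$.

Suppose that $\Phi(y)\le R$, and put $g=b(\cosh y-e)\ge0$. Then $\|g\|_1\le a^Tg\le R$, $h=g+b-a$ and $|z|\le g+\sqrt{2bg}$. The Cauchy–Schwarz inequality gives $\|\sqrt{2bg}\|_1\le2\sqrt{SR}$, so $\|\chi\|_1\le2R+3\sqrt{SR}$. Therefore

$$\|\chi\|_1^2\le V:=25SR,\qquad \sum_i\frac{b_i\cosh y_i}{a_i}\le3S. \tag{10}$$

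*Step 2: the sampling errors.* If a trial is abandoned, we continue it formally with constant $y^k$ and $r^k=\hat r^k=0$. Let $\delta^k=-\eta\hat r^k/a$, and let $\mathbb E_k$ denote expectation given the first $k$ steps. The addition formula

$$\cosh y^{k+1}=\sqrt{e+(\delta^k)^2}\,\cosh y^k+\delta^k\sinh y^k \tag{11}$$

yields

$$\Phi(y^k)=-\eta\sum_{l<k}(z^l)^Tr^l+X_k+Y_k, \tag{12}$$

where

$$X_k=\eta\sum_{l<k}(z^l)^T(r^l-\hat r^l),\qquad Y_k=\sum_{l<k}\sum_ia_ib_i\cosh y_i^l\Big(\sqrt{1+(\delta_i^l)^2}-1\Big).$$

Here $X_k$ is a martingale and $Y_k$ is nondecreasing. The vector $\hat r^l$ has at most one nonzero entry, and $K\eta^2\le10^{-6}S^{-2}$. So (8), (10) and $\sqrt{1+t^2}\le1+t^2/2$ give

$$\mathbb EX_K^2\le K\eta^2V^2\le625\cdot10^{-6}R^2,\qquad \mathbb EY_K\le\tfrac32K\eta^2VS\le4\cdot10^{-5}R .$$

Next let $\zeta^k=y^k+\eta\sum_{l<k}r^l/a$. Its increments are $\operatorname{arsinh}\delta^k-\mathbb E_k\delta^k$. Since $\exp(\pm\operatorname{arsinh}t)\le1\pm t+t^2/2$,

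$$\mathbb E_k\exp\big(\pm\operatorname{arsinh}\delta_i^k\big)\le\exp\Big(\pm\mathbb E_k\delta_i^k+\frac{\eta^2V}{2a_i^2}\Big).$$

By induction, $\mathbb E\cosh\zeta_i^K\le\exp(K\eta^2V/(2a_i^2))\le1+K\eta^2V/a_i^2$. Thus $\mathbb E\Phi(\zeta^K)\le2SK\eta^2V\le5\cdot10^{-5}R$.

By the maximal inequality for martingales and Markov's inequality, the event

$$\max_{k\le K}|X_k|\le R/8,\qquad Y_K\le R/8,\qquad \Phi(\zeta^K)\le R$$

has probability greater than $0.95$. We assume from now on that it occurs.

*Step 3: the trial is completed.* Suppose that $k\ge1$ steps have been made, and let $l<k$ be the last index with $\Phi(y^l)\le R/2$. By (9), each term $-\eta z^Tr$ in (12) is at most $\eta(R/2-\Phi)$. It is therefore nonpositive at the indices strictly between $l$ and $k$. Since $\eta\le1$, we also have $\Phi(y^l)+\eta(R/2-\Phi(y^l))\le R/2$. Hence

$$\Phi(y^k)\le R/2+(X_k-X_l)+(Y_k-Y_l)<R .$$

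So the trial is not abandoned, and $\Phi(y^K)\le R$.

*Step 4: the output.* Bars denote means over $k=0,\dots,K-1$. Since $\Phi(y^K)\ge0$, identity (12) gives $\eta\sum_k(z^k)^Tr^k\le R/4$. By (9) and convexity,

$$Q(\bar h)\le R/(2T)\le\alpha R/4 .$$

Put $f=\bar r/a$, so that $Tf/2=(\zeta^K-y^K)/2$. As $\Phi$ is convex and even, $\Phi(Tf/2)\le R$. In particular $\cosh(Tf_i/2)\le1+R\le S$. Using also $\cosh t-1\ge t^2/2$, we get

$$\|f\|_\infty\le\alpha,\qquad \sum_ia_ib_if_i^2\le8R/T^2\le2\alpha^2R .$$

Let $\bar x$ and $\bar s$ be the means of $b\exp(y^k)$ and $b\exp(-y^k)$. They satisfy $\bar x\bar s\ge b^2$. Since $C\bar h=\bar z-\bar r$, the scaled coordinates (5) of the output are given by

$$(1+\alpha)x^+=\bar x+a(\alpha e-f)>0,\qquad (1+\alpha)s^+=\bar s+a(\alpha e+f)>0 .$$

The Cauchy–Schwarz inequality gives

$$(1+\alpha)a^+\ge b+a\sqrt{\alpha^2e-f^2}\ge b+\alpha a-af^2/\alpha .$$

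The first of these inequalities implies $a^+\ge b/2$. Convexity of $Q$ gives

$$(1+\alpha)(\|a^+\|^2-\|b\|^2)\le Q(\bar h)+\alpha(\|a\|^2-\|b\|^2).$$

Expanding $\|a^+-b\|^2$ and inserting the last two displays, we obtain

$$(1+\alpha)\|a^+-b\|^2\le Q(\bar h)+\alpha R+\frac2\alpha\sum_ia_ib_if_i^2\le6\alpha R=\theta^2R .$$

Thus the trial succeeds.

*Step 5: the cost.* We store $\cosh y$ and $\sinh y$ instead of $y$. A step changes at most one coordinate, which is updated by (11) and the analogous formula for $\sinh$. The value of $\Phi$ is updated with it. A binary tree of partial sums of the $|\chi_j|$, together with cumulative sums of squares in each column of $A$, permits sampling and updating in $O(\ln2m)$ operations. The running sum of $h_i$ is brought up to date only when $h_i$ changes, and at the end. Preparation and the final test cost $O(m^2)$. A trial therefore costs $O(K\ln2m)$, and the expected number of trials is at most two. □

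### 4.2 Analysis of the long step and the reduction step

**Lemma 4.2** *Let the current point lie in $\mathcal N(w,\tau)$. Suppose that $\tau/G_m\le\tau'\le G_m\tau$ and*

$$\|w'\vee\tau'-w\vee\tau\|\le\sqrt{m+1}\,\max\{\tau,\tau'\}.$$

*Then the long step reaches $\mathcal N(w',\tau')$ in $O(m^\omega)$ expected operations.*

*Proof* Put $b=w'\vee\tau'$ and $\tau_0=\min\{\tau,\tau'\}/2$. Initially $a,b\ge\tau_0e$ and

$$\|a-b\|\le2\sqrt m\max\{\tau,\tau'\}\le4G_m\sqrt m\,\tau_0 .$$

Both properties persist by (7). Hence $S\le17G_m^2m$ in every call, and a call costs $O(m^\omega+m^2G_m^8\ln^32m)=O(m^\omega)$ in expectation. Each call divides $\|a-b\|$ by at least $G_m$. After $\lceil\ln(8G_m\sqrt m)/\ln G_m\rceil=O(1)$ calls, this distance is at most $\tau_0/2\le\tau'/4$. □

The distance condition always holds for $w'=w$. It also holds for the step from $(a^0,\sigma)$ to $(w^*,\sigma)$, because $d\le\sqrt{n+1}\,\sigma$.

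**Lemma 4.3** *Raise$(\hat\tau)$, started at a strictly feasible point with $a=w$, ends in $\mathcal N(w,\hat\tau)$. For $0<\hat\tau\le\tau$, so does Lower$(w,\tau,\hat\tau)$ when started in $\mathcal N(w,\tau)$.*

*Proof* We use induction on $m$. Long steps are covered by Lemma 4.2. It remains to treat a reduction step and step 2 of Raise, where we put $\tau'=\tau$. In both cases

$$\tau'\le\tau\le\frac{\beta}{4m},\qquad 4m\tau^2\le\beta\tau' .$$

At the moment of elimination we have

$$a_H\le w_H,\qquad \sum_{i\in H}(w_i^2-a_i^2)\le\frac{\tau^2}{16},\qquad \|a_J-w_J\vee\tau''\|\le\frac\tau{16}.$$

In Raise this is trivial, with $\tau''=0$. In Lower it follows from Lemma 2.2, with $\tau''=\tau$.

By induction, the recursive call ends in $\mathcal N(w_J,\tau')$. So $\|a_J'-a_J\|\le(\sqrt{|J|}+5/16)\tau$, and this norm is zero if $J$ is empty. Since $|J|\le m/2$,

$$\tau^2/16+\|a_J'-a_J\|^2\le m\tau^2<\beta^2 .$$

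Lemma 2.3 therefore applies. The lifted point is strictly feasible, $a_H'\le w_H$, and

$$\|a_H'-w_H\|\le\frac1\beta\sum_{i\in H}\big(w_i^2-(a_i')^2\big)\le\frac{m\tau^2}\beta\le\frac{\tau'}4 .$$

Thus $\|a'-w\vee\tau'\|\le\tau'/2$, and by Lemma 2.2 the final Newton step ends in $\mathcal N(w,\tau')$. The loops terminate because every pass except the last changes $\tau$ by a factor of at least two. □

## 5 Derivation of complexity bounds

Recall the quantities $L_i$, $\Lambda$ and $E$ from (2).

**Theorem 5.1** *Let (WLCP) be monotone, $(u^0,v^0)\in\mathcal F^+$ and $0<\varepsilon<d^2$. Algorithm 1 finds an $\varepsilon$-solution after at most*

$$9+35\Lambda+\log_2\log_4\frac{24d}{\sqrt\varepsilon}$$

*Newton steps.*

*Proof* We claim that $\|a-b\|\le b_{\min}/4$ at the start of each iteration. This holds initially. The next target $b'$ satisfies $b'_{\min}\ge5b_{\min}/6$ and $\|a-b'\|\le5b_{\min}/12\le b'_{\min}/2$. Lemma 2.2 then restores the claim.

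A complete advance covers at least $(1/6)/(7/6)=1/7$ of the integral in Lemma 2.4. So the end of $\Gamma$ is reached within $8+35\Lambda$ iterations. Newton steps do not increase $\|a-b\|$, so this distance is then at most the length of $\Gamma$, hence at most $3d$.

By Lemma 2.2, $k$ further steps reduce it to at most $3d\cdot4^{1-2^k}$. This is at most $\sqrt\varepsilon/2$ once $k\ge\log_2\log_4(24d/\sqrt\varepsilon)$. The first assertion of Lemma 2.4 completes the proof. □

**Theorem 5.2** *Under the assumptions of Theorem 5.1, and for fixed $\omega\in(2,3]$ as in Section 1, Algorithm 2 stops with probability one and returns an $\varepsilon$-solution. Its expected number of exact real operations is bounded by (3).*

*Proof* By Lemmas 4.2 and 4.3, the output lies in $\mathcal N(w^*,\sigma_*)$. By Lemma 2.4, it satisfies $\|a-w^*\|\le\sigma_*/4+\sqrt\varepsilon/2\le\sqrt\varepsilon$.

At recursion depth $l$, the systems have order $m=m_l=\lfloor n/2^l\rfloor$. Put $i_l=\lfloor m_l/2\rfloor+1$. Then $\beta^2=\xi_{i_l}$ in Raise and $\beta^2=\pi_{i_l}$ in Lower. Apart from recursive calls, every step at this depth has expected cost $O(m^\omega)$. The sequence of levels $\tau$ is deterministic, so it suffices to count steps.

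Let $c_l$ be the number of calls of Lower at depth $l$. Over all these calls, the steps traverse nonoverlapping subintervals $[\tau',\tau]$ of $[\sigma_*,\sigma]$ in decreasing order. Note that $\ln(\sigma/\sigma_*)=E$. Call a step *complete* if it is not the last one of its call.

*Reduction steps.* A complete reduction step multiplies $\tau$ by $t=4m\tau/\beta\le1/(4m)$, and so replaces $t$ by $t^2$. If there are $g_l$ such steps at depth $l$, it follows that $(2^{g_l}-1)\ln4m_l\le E$.

Put $F=\log_2(2+E/\ln4n)$. Since $n\le3^lm_l$, we have $\ln4n\le(l+1)\ln4m_l$, and hence $g_l\le F+l$. Now $c_0=1$ and $c_{l+1}\le c_l+g_l$, so $c_l\le(l+1)^2F$. All reduction steps and all last steps of calls of Lower therefore cost

$$O\Big(F\sum_l(l+1)^2m_l^\omega\Big)=O(n^\omega F).$$

This bound also covers the long step between the two procedures, and step 2 of Raise, which is executed once per depth.

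*Long steps.* Write $i=i_l$. In Lower, every long step at depth $l$ starts at a level between $\max\{\beta/(4m)^2,\sigma_*\}$ and $\sigma\le d$. The squared ratio of these limits is at most

$$\min\Big\{\frac{(4m)^4d^2}{\pi_i},\frac{4d^2}\varepsilon\Big\}\le\frac{(4m)^5d^2}{i\pi_i+\varepsilon}\le(4m)^5\exp(L_i).$$

In Raise, long steps occur only between the levels $\beta/(4m)$ and $\sigma$. Their squared ratio is at most $(4m)^2d^2/\xi_i\le(4m)^3\exp(L_i)$.

A complete long step changes the level by the factor $G_m$, and $\ln G_m=\Omega(\ln2m)$. So the remaining cost at depth $l$ is

$$O\big(m_l^\omega+m_l^\omega L_{i_l}/\ln2m_l\big).$$

The first terms sum to $O(n^\omega)$. The interval $(m_l/4,i_l]$ contains at least $m_l/4$ integers, and $L_j\ge L_{i_l}$ for each such integer $j$. Hence

$$\frac{m_l^\omega L_{i_l}}{\ln2m_l}\le4^\omega\sum_{m_l/4<j\le m_l}\frac{j^{\omega-1}L_j}{\ln2j}.$$

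Each $j$ occurs for at most two depths. Summation over $l$ gives (3). □

**Corollary 5.3** *Let the assumptions of Theorem 5.2 hold.*

*(i) For all weights, Algorithm 1 makes $O(\sqrt n\,(1+\ln(\mu_0/\varepsilon)))$ Newton steps, and Algorithm 2 has expected cost*

$$O\Big(n^\omega\Big(1+\frac{\ln(\mu_0/\varepsilon)}{\ln2n}\Big)\Big).$$

*(ii) Let $p$ have $n_0$ zero entries, and put $W=2+d^2/\min\{\xi_1,\pi_{n_0+1}\}$, where $\pi_{n+1}=\infty$. Then Algorithm 1 makes*

$$O\big(\sqrt n\ln W+\ln(2+E)+\sqrt{n_0}\,E\big)$$

*Newton steps, and Algorithm 2 has expected cost*

$$O\Big(n^\omega\Big(\frac{\ln W}{\ln2n}+\ln(2+E)\Big)+\frac{n_0^\omega}{\ln(n_0+2)}\,E\Big).$$

*Proof* The sequence $i^{\omega-1}/\ln2i$ is nondecreasing, and $\sum_{i\le n}i^{-1/2}\ln(8n/i)=O(\sqrt n)$. So (i) follows from Lemma 2.1. For (ii), use $L_i\le\ln W+2E$ when $i\le n_0$, and $L_i\le2\ln W$ otherwise. □

Finally, we show that $\Lambda$ cannot be replaced by a quantity of smaller order for methods whose steps satisfy

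$$\|\ln(v^{k+1}/v^k)\|\le2. \tag{13}$$

Algorithm 1 belongs to this class by Lemma 2.2. The long steps of Algorithm 2 and the predictor steps of [9] need not satisfy (13).

**Theorem 5.4** *Let $a^0>0$, $p\ge0$ and $0<\varepsilon\le d^2/64$. There is a monotone (WLCP) with weights $p$, and a strictly feasible start with $\sqrt{u^0v^0}=a^0$, such that every sequence in $\mathcal F^+$ that begins there and obeys (13) needs $\Omega(\Lambda)$ steps to reach an $\varepsilon$-solution. The implied constant is absolute.*

*Proof* Write $\Lambda=\Lambda^0+\Lambda^*$ according to the two terms of $L_i$. If $\Lambda^0\ge\Lambda^*$ (first case), put $(c,c')=(a^0,w^*)$. Otherwise (second case), put $(c,c')=(w^*,a^0)$. Order the coordinates so that $c$ is nondecreasing, and let $k$ be the number of indices with $16ic_i^2\le d^2$.

If $k\ge1$, put $s=d/\sqrt k$, so that $c_i\le s/4$ for $i\le k$. For these indices define

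$$g_i=\max\{c_i',s\},\qquad (u_i,v_i)=(c_ig_i,\,c_i/g_i),\qquad (u_i',v_i')=((c_i')^2,\,1).$$

For $i>k$ put $u_i=v_i=c_i$ and $u_i'=v_i'=c_i'$. Then

$$\gamma:=(u'-u)^T(v'-v)=d^2-\sum_{i\le k}\frac{c_i(g_i-c_i')^2}{g_i}\ge\frac34d^2,$$

because each summand is at most $c_is\le s^2/4$.

Take $M=(v'-v)(v'-v)^T/\gamma$ and $q=v-Mu$. Both pairs are feasible. The one with products $(a^0)^2$ is positive and serves as the start. The other solves (WLCP).

The second component of every feasible point has the form $v(x)=v+x(v'-v)$. The solution has parameter $x^*=1$ in the first case and $x^*=0$ in the second. By (6), an $\varepsilon$-solution has $\gamma(x-x^*)^2\le\varepsilon$, so

$$|x-x^*|\le x_0:=2\sqrt\varepsilon/d\le1/4 .$$

For $1\le i\le k$, put $x_i=c_i/s$ in the first case and $x_i=\max\{c_i/s,x_0\}$ in the second. Then $0<x_1\le\dots\le x_k\le1/4$, and the polygon through the iterates covers all intervals $[x_i,3/4]$. On such an interval, $(v_i'-v_i)/v_i(x)\ge3/(8x)$. Using $\sqrt N\ge\frac12\sum_{i\le N}i^{-1/2}$, we find that the polygon satisfies

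$$\int\Big\|\frac{\mathrm dv}v\Big\|\ge\frac3{16}\sum_{i\le k}\frac1{\sqrt i}\ln\frac3{4x_i}\ge\frac3{32}B,\qquad B:=\sum_{i\le k}\frac{\ln(1/x_i)}{\sqrt i}\ge\sqrt k .$$

A step obeying (13) contributes at most $\exp(2)-1<7$ to this integral. The start is not an $\varepsilon$-solution, so at least $\max\{1,B/75\}$ steps are needed.

It remains to compare $B$ with the larger of $\Lambda^0$ and $\Lambda^*$. In that sum, the $i$th logarithm is at most $\ln(5k/(ix_i^2))$ for $i\le k$. For $i>k$ it is at most $16(k+1)/i$, because $c_i^2>d^2/(16(k+1))$. Hence $\Lambda\le4B+O(\sqrt{k+1})=O(1+B)$. □

## 6 Conclusion

For monotone WLCPs with a strictly feasible start, the coefficient of $\ln(1/\varepsilon)$ can be bounded in terms of the zero weights alone. This holds for the number of Newton steps and for the expected arithmetic cost. The arithmetic bound rests on Lemma 2.3, which allows the large products to be eliminated and revisited only a doubly logarithmic number of times.

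Our results concern exact arithmetic. We have not studied rounding errors or run numerical experiments, and the constants of Algorithm 3 are large. Since the corrector uses monotonicity through $\|C\|\le1$, an extension of (3) to sufficient matrices would need a different argument.

## References

1. Anstreicher, K.M.: Linear programming in $O((n^3/\ln n)L)$ operations. SIAM J. Optim. **9**, 803–812 (1999)
2. Anstreicher, K.M.: Interior-point algorithms for a generalization of linear programming and weighted centering. Optim. Methods Softw. **27**, 605–612 (2012)
3. Asadi, S., Darvay, Zs., Lesaja, G., Mahdavi-Amiri, N., Potra, F.: A full-Newton step interior-point method for monotone weighted linear complementarity problems. J. Optim. Theory Appl. **186**, 864–878 (2020)
4. Atkinson, D.S., Vaidya, P.M.: A scaling technique for finding the weighted analytic center of a polytope. Math. Program. **57**, 163–192 (1992)
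5. Bunch, J.R., Hopcroft, J.E.: Triangular factorization and inversion by fast matrix multiplication. Math. Comp. **28**, 231–236 (1974)
6. Carmon, Y., Jin, Y., Sidford, A., Tian, K.: Coordinate methods for matrix games. arXiv:2009.08447 (2020)
7. Cohen, M.B., Lee, Y.T., Song, Z.: Solving linear programs in the current matrix multiplication time. J. ACM **68**(1) (2021)
8. Darvay, Zs.: New interior point algorithms in linear programming. Adv. Model. Optim. **5**, 51–92 (2003)
9. E.-Nagy, M., Illés, T., Nesterov, Yu., Rigó, P.R.: Parabolic target-space interior-point algorithm for monotone weighted linear complementarity problem. Math. Program. (2025). doi:10.1007/s10107-025-02260-x
10. Ghai, U., Hazan, E., Singer, Y.: Exponentiated gradient meets gradient descent. In: Algorithmic Learning Theory (2020)
11. Jansen, B., Roos, C., Terlaky, T., Vial, J.-Ph.: Primal-dual target-following algorithms for linear programming. Ann. Oper. Res. **62**, 197–231 (1996)
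12. Jiang, S., Kyng, R., Zöcklein, G.: Solving linear programs in truly matrix multiplication time. arXiv:2612.24403 (2026)
13. Josephy, N.H.: Newton's method for generalized equations. Technical report, Mathematics Research Center, University of Wisconsin–Madison (1979)
14. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026)
15. Mizuno, S.: A new polynomial time method for a linear complementarity problem. Math. Program. **56**, 31–43 (1992)
16. Nesterov, Yu.: Parabolic target space and primal-dual interior-point methods. Discrete Appl. Math. **156**, 2079–2100 (2008)
17. Nesterov, Yu.: Local and global convergence of greedy parabolic target-following methods for linear programming. arXiv:2412.14934 (2024)
18. Nesterov, Yu., Todd, M.J.: On the Riemannian geometry defined by self-concordant barriers and interior-point methods. Found. Comput. Math. **2**, 333–361 (2002)
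19. Potra, F.A.: Weighted complementarity problems—a new paradigm for computing equilibria. SIAM J. Optim. **22**, 1634–1654 (2012)
20. Potra, F.A.: Sufficient weighted complementarity problems. Comput. Optim. Appl. **64**, 467–488 (2016)
21. Ye, Y.: A path to the Arrow–Debreu competitive market equilibrium. Math. Program. **111**, 315–348 (2008)
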